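# The dispersion of the reoptimized probabilistic vertex cover

Claude

*Autonomous unpublished manuscript*

**Résumé.** Chaque sommet d'un graphe ayant au moins une arête est présent, indépendamment des autres, avec une probabilité $p\in(0,1)$. Soient $T$ la taille d'une couverture minimum du sous-graphe présent et $\mu$ son espérance. Nous montrons que $(1-p)\mu/2\le \operatorname{Var}T\le 2(1-p)\mu$ et que la constante $1/2$ est optimale pour chaque $p$. Nous bornons aussi les probabilités ponctuelles de $T$.

**Abstract.** Each vertex of a graph having at least one edge is present, independently of the others, with probability $p\in(0,1)$. Let $T$ be the size of a minimum vertex cover of the present subgraph, and let $\mu$ be its expectation. We prove that, whatever the graph,
$$\tfrac12(1-p)\mu\le \operatorname{Var}T\le 2(1-p)\mu .$$
The constant $1/2$ is best possible for each $p$, and $2$ is the best constant valid for all $p$. No value of $T$ has probability above $17/\sqrt{(1-p)\mu}$, and this order is attained by every integer $k$ such that $1/4\le\Pr[T\ge k]\le3/4$. Finally, $\Pr[T=0]\le e^{-3\mu/4}$, and $\Pr[T=0]\le e^{-\mu}$ if the graph is bipartite. We also give versions of these bounds for distinct vertex-probabilities.

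**Keywords:** vertex covering, reoptimization, random induced subgraph, variance, anticoncentration

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph. For $J\subseteq V$, let $\tau(J)$ be the least number of vertices meeting all the edges of the induced subgraph $G[J]$. In the *probabilistic vertex-covering problem* of Murat and Paschos [14], each vertex $v$ is present independently with probability $p_v$, and only the subgraph induced by the set $I$ of present vertices has to be covered. One may fit a cover of $G$, chosen a priori, to $G[I]$. One may also *reoptimize*, at cost
$$T=\tau(I).$$
We set $\mu=\mathbb E\,T$; this is the quantity $E(G^{\rm opt})$ of [14]. In this introduction all the $p_v$ equal $p\in(0,1)$, we set $q=1-p$, and $G$ has at least one edge.

The simplest strategy of [14], called M1, discards the absent vertices of the a priori cover. It is observed there that its cost is binomial, so its variance is $q$ times its mean. For reoptimization, [14, Table 3] reports large relative standard deviations on graphs with 14 to 16 vertices, but gives no bound. We ask the following question.

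*How much of the binomial law survives reoptimization, on an arbitrary graph?*

Very little might survive. The variable $T$ is a minimum of binomial variables, one for each cover of $G$, and a minimum of many variables often fluctuates much less than any one of them. This phenomenon is called superconcentration [4]. We show that it never occurs here: the variance of $T$ is at least one half of $q\mu$ (theorem 1), and one half is the exact constant for every $p$ (theorem 2). Two other features of the binomial law also survive. The central point probabilities of $T$ have order $1/\sqrt{q\mu}$, and no point probability has larger order (theorem 3 and corollary 1). The inequality $\Pr[T=0]\le e^{-\mu}$ holds for bipartite graphs, and it holds with exponent $3\mu/4$ for all graphs (theorem 4).

Earlier work mostly bounds fluctuations from above. When edges, rather than vertices, are sampled, van den Brand et al. [3] prove a Bernstein-type inequality for the vertex cover number. Bei and Wu [1] give upper bounds for variances of optimal values under vertex sampling. Our own upper bound on the variance is a routine combination of the Efron–Stein inequality [2] with a lemma of Hajnal [8].

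General methods for lower bounds are given in [5, 18]. The usual comparison with $|I|$ yields $\operatorname{Var}T\ge q\mu^2/(p|V|)$, which has the right order only when $\mu$ is proportional to $p|V|$. No linear function of the vertex indicators suffices uniformly in $p$: for a perfect matching, the best one accounts for a variance of only $2pq\mu$. Point probabilities of the *number of edges* of $G[I]$ are bounded by the quadratic Littlewood–Offord theorem of Kwan and Sauermann [12]. The probability that $G[I]$ has no edge is bounded in terms of edge counts by Janson's inequality [10], and in terms of fractional matchings of $G$ in [16]. Concentration of self-bounding functions [2] gives $\Pr[T=0]\le e^{-c\mu}$ for some $c>0$, so the contribution of theorem 4 lies in its constants. To our knowledge, the lower bound of theorem 1 and theorems 2, 3 and 4 are new.

In the rest of the paper the $p_v$ are arbitrary unless stated otherwise. We set $q_v=1-p_v$, $q_{\min}=\min_v q_v$ and $q_{\max}=\max_v q_v$. We denote by $\tau_q(J)$ the minimum weight of a vertex cover of $G[J]$ when each $v$ has weight $q_v$, and by $\Gamma(v)$ the neighborhood of $v$.

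## 2 Essential vertices and a preliminary result

### 2.1 Essential vertices

For $v\in V$ and $J\subseteq V$, set
$$d_v(J)=\tau(J\cup\{v\})-\tau(J\setminus\{v\})\in\{0,1\},\qquad \operatorname{Ess}(J)=\{v\in J: d_v(J)=1\}.$$
Note that $d_v(J)$ depends only on $J\setminus\{v\}$.

**Lemma 1.**

*(i) The set $\operatorname{Ess}(J)$ is the union of the minimum vertex covers of $G[J]$, and $|\operatorname{Ess}(J)|\le2\tau(J)$.*

*(ii) Let $uv\in E$ and $J\subseteq V\setminus\{u,v\}$. Then*
$$\tau(J\cup\{u,v\})-\tau(J)\ge\max\{1,\ d_u(J)+d_v(J)\}.$$

**Proof.** (i) Removing $v$ from a minimum cover that contains it gives a cover of $G[J\setminus\{v\}]$, so $d_v(J)=1$. Conversely, if $v\in\operatorname{Ess}(J)$, adding $v$ to a minimum cover of $G[J\setminus\{v\}]$ gives a minimum cover of $G[J]$.

Hence $J\setminus\operatorname{Ess}(J)$ is the intersection of the maximum independent sets of $G[J]$. Hajnal's lemma [8] states that the sizes of the intersection and of the union of these sets add up to at least twice the independence number. Thus $(|J|-|\operatorname{Ess}(J)|)+|J|\ge2(|J|-\tau(J))$, as required.

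(ii) A minimum cover of $G[J\cup\{u,v\}]$ contains an endpoint of $uv$, say $u$. Therefore
$$\tau(J\cup\{u,v\})\ge1+\tau(J\cup\{v\})=\tau(J)+1+d_v(J).\qquad\blacksquare$$

### 2.2 A fractional cover obtained from two scenarios

Let $I'$ be an independent copy of $I$, and set
$$B=I\cap I',\qquad S=I\triangle I',\qquad W=I\cup I'.$$
We call $\Pi=(B,S)$ the *pattern*. For $v\in S$, set $\sigma_v=1$ if $v\in I$ and $\sigma_v=-1$ if $v\in I'$. Given $\Pi$, these signs are independent and uniform, and reversing all of them exchanges $I$ and $I'$. Define
$$x_v=\mathbb E[d_v(I)\mid\Pi],\qquad v\in V.$$
The variable $x_v$ is a function of $(B\setminus\{v\},S\setminus\{v\})$. It is therefore independent of the pair $(1_{\{v\in I\}},1_{\{v\in I'\}})$.

Conditioning on $\Pi$ raises the presence probability of each vertex of $W$ to at least $1/2$, however small $p_v$ is. This has the following consequence.

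**Proposition 1.** *For every pattern and every edge $uv$ of $G[W]$, we have $x_u+x_v\ge1$.*

**Proof.** Let $\pi_u,\pi_v\in\{1/2,1\}$ be the probabilities, given $\Pi$, that $u\in I$ and that $v\in I$. Condition further on $J=I\setminus\{u,v\}$, and set
$$a=d_u(J),\qquad b=d_v(J),\qquad c=\tau(J\cup\{u,v\})-\tau(J).$$
Then $d_u(I)$ equals $a$ if $v\notin I$, and $c-b$ otherwise. Its conditional mean is thus $a+\pi_v(c-a-b)$. Likewise, that of $d_v(I)$ is $b+\pi_u(c-a-b)$. By lemma 1(ii), and since $\pi_u+\pi_v\ge1$, their sum satisfies
$$a+b+(\pi_u+\pi_v)(c-a-b)\ge c\ge1 .$$
Averaging over $J$ gives the result. ■

When $\pi_u=\pi_v=1/2$, the sum above equals $c$. This identity is the 2-efficiency of the Banzhaf value in cooperative game theory (see [13]).

## 3 The variance of $T$

### 3.1 Bounds for $\operatorname{Var}T$

**Theorem 1.** *For every graph and all vertex-probabilities,*
$$\tfrac12\,\mathbb E\,\tau_q(I)\le\operatorname{Var}T\le2q_{\max}\,\mu .$$
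*In particular, if all the vertex-probabilities equal $p=1-q$, then*
$$\tfrac12\,q\mu\le\operatorname{Var}T\le2q\mu .\tag{1}$$

**Proof.** By the Efron–Stein inequality and lemma 1(i),
$$\operatorname{Var}T\le\sum_{v}p_vq_v\,\mathbb E[d_v(I)^2]=\sum_vq_v\Pr[v\in\operatorname{Ess}(I)]\le2q_{\max}\,\mu .$$

For the lower bound, set $f=\tau(I)-\tau(I')$, so that $\mathbb E f^2=2\operatorname{Var}T$. For $v\in S$ we have $\mathbb E[\tau(I)\sigma_v\mid\Pi]=x_v/2$. Reversing all the signs gives $\mathbb E[\tau(I')\sigma_v\mid\Pi]=-x_v/2$. Hence $\mathbb E[f\sigma_v\mid\Pi]=x_v$. The signs are orthonormal given $\Pi$, so Bessel's inequality gives
$$\mathbb E[f^2\mid\Pi]\ge\sum_{v\in S}x_v^2 .$$
The event $\{v\in S\}$ has probability $2p_vq_v$ and is independent of $x_v$. Consequently,
$$\operatorname{Var}T\ge\sum_{v\in V}p_vq_v\,\mathbb E[x_v^2].\tag{2}$$

We now build a vertex cover of $G[I]$ whose expected weight is at most twice the right-hand side of (2). Let $C$ be a minimum-cardinality cover of $G[I]$, chosen by any fixed rule. Let $\theta$ be uniform in $(0,1/2)$ and independent of $(I,I')$. Set
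$$K=\{v\in C:x_v>\theta\}\cup\{v\in I:x_v\ge1-\theta\}.$$
Consider an edge $uv$ of $G[I]$, with $u\in C$ say. If $x_u>\theta$, then $u\in K$. Otherwise $x_v\ge1-\theta$ by proposition 1, and $v\in K$. So $K$ covers $G[I]$.

Since $C\subseteq\operatorname{Ess}(I)$,
$$1_{\{v\in K\}}\le1_{\{v\in I\}}\Big(1_{\{x_v\ge1-\theta\}}+d_v(I)\,1_{\{\theta<x_v<1-\theta\}}\Big).$$
Given $\Pi$, the variables $1_{\{v\in I\}}$, $d_v(I)$ and $\theta$ are independent. Therefore $\Pr[v\in K\mid\Pi]\le\Pr[v\in I\mid\Pi]\,\varphi(x_v)$, where
$$\varphi(x)=\begin{cases}x\cdot2x & \text{if }x\le1/2,\\ (2x-1)+x(2-2x)=2x^2-(2x-1)^2&\text{if }x>1/2.\end{cases}$$
In both cases $\varphi(x)\le2x^2$. It follows that
$$\Pr[v\in K]\le2\,\mathbb E[1_{\{v\in I\}}x_v^2]=2p_v\,\mathbb E[x_v^2].$$
Multiplying by $q_v$, summing and using (2), we get
$$\mathbb E\,\tau_q(I)\le\sum_vq_v\Pr[v\in K]\le2\operatorname{Var}T.\qquad\blacksquare$$

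The passage from $C$ to $K$ is an exchange in the spirit of Nemhauser and Trotter [15]. A two-threshold set of similar shape is used in [6] for a query problem with random edges.

By (1), the relative standard deviation of $T$ lies between $\sqrt{q/(2\mu)}$ and $\sqrt{2q/\mu}$. The large dispersions measured in [14] are thus forced by the values of $p$ and $\mu$, whatever graphs are used.

### 3.2 On the tightness of the constants

For a single edge, $\operatorname{Var}T=(1+p)q\mu$. Letting $p\to1$ shows that the constant $2$ in (1) cannot be replaced by a smaller one independent of $p$. The constant $1/2$ is tight in a stronger sense.

**Theorem 2.** *Fix $p\in(0,1)$ and give probability $p$ to every vertex. The infimum of $\operatorname{Var}T/(q\mu)$ over all graphs having at least one edge equals $1/2$.*

**Proof.** Fix $r\ge1$ and set $m=2r+1$. For each $r$-subset $A$ of $\{1,\dots,m\}$, take an independent set $V_A$ of $N$ vertices. Join $V_A$ completely to $V_{A'}$ whenever $A\cap A'=\emptyset$. The variables $Y_A=|I\cap V_A|$ are independent binomials with parameters $N$ and $p$.

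A vertex set is independent exactly when the classes it meets are indexed by a pairwise intersecting family. Hence
$$T=\min_{\mathcal F}\sum_{A\notin\mathcal F}Y_A,\tag{3}$$
where $\mathcal F$ ranges over the intersecting families. Since $m>2r$, the Erdős–Ko–Rado theorem and its equality case [7, 9] state that the largest such families are exactly the $m$ families $\{A:i\in A\}$.

Let $N\to\infty$ with $r$ fixed. By the law of large numbers, with probability tending to one,
$$T=\min_{1\le i\le m}X_i,\qquad\text{where } X_i=\sum_{A\not\ni i}Y_A .$$
Each $X_i$ is binomial with parameters $t=N\binom{2r}{r}$ and $p$. Two distinct sums $X_i$ and $X_j$ share $\binom{2r-1}{r}=\frac12\binom{2r}{r}$ terms, so their correlation is $1/2$. By the multivariate central limit theorem,
$$\frac{T-pt}{\sqrt{pqt}}\longrightarrow\frac{g_0+\min_{1\le i\le m}g_i}{\sqrt2}\tag{4}$$
in distribution, where $g_0,\dots,g_m$ are independent standard normal variables.

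By (3), $|T-pt|\le\sum_A|Y_A-pN|$. The left-hand side of (4) therefore has bounded fourth moments, and its first two moments converge. Thus $\mu/(pt)\to1$ and
$$\frac{\operatorname{Var}T}{q\mu}\longrightarrow\frac12+\frac12\operatorname{Var}\Big(\min_{1\le i\le m}g_i\Big).$$
The last variance is $O(1/\log m)$ (see [4]). Letting $r\to\infty$ shows that the infimum is at most $1/2$. Theorem 1 gives the reverse inequality. ■

The lower bound in (1) fails, with any constant, for closely related quantities.

- For the independence number of a clique of order $n$, the ratio of the variance to $q$ times the mean is $q^{n-1}$.
- For the matching number of a triangle, this ratio is $3q-2q^2$, which tends to $0$ with $q$.
- If the edges of $K_{n,n}$ are sampled with a fixed probability, a perfect matching survives with probability $1-e^{-\Omega(n)}$. The vertex cover number then has variance tending to $0$.

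The upper bound fails for the strategies M2 and M3 of [14], which also discard isolated vertices (M2) or all redundant vertices (M3). Take the graph with edges $ha_i$ and $a_ib_i$, $1\le i\le n$, and its minimum cover $\{a_1,\dots,a_n\}$. Both strategies keep a present $a_i$ exactly when $h$ or $b_i$ is present. Their cost has mean at most $pn$. Conditioning on the presence of $h$ shows that its variance is at least $pq(pqn)^2$.

## 4 The point probabilities of $T$

A variance estimate does not prevent the law of $T$ from having large atoms, or gaps near its center. The next theorem excludes both.

We use the following inequality of Talagrand [17], in the form stated in [11, theorem 1.2]. Let $A$ be a subset of a discrete cube, of uniform measure $a$. Let $h_A(\sigma)$ be the number of neighbors of $\sigma$ outside $A$ if $\sigma\in A$, and $0$ otherwise. Then
$$\mathbb E\sqrt{h_A}\ge\sqrt2\,a(1-a).\tag{5}$$

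**Theorem 3.** *Suppose that $q_{\min}>0$. For every graph and every integer $k\ge1$,*
$$\frac{\Pr[T\ge k]\,\Pr[T<k]}{2\sqrt{q_{\max}\,k}}\le\Pr[T=k]\le\frac{12}{\sqrt{q_{\min}\,k}} .$$

**Proof.** Both bounds use the following observation. The removal of a present vertex $v$ destroys the event $\{T\ge k\}$ exactly when $T=k$ and $v\in\operatorname{Ess}(I)$.

*Lower bound.* Given $\Pi$, the event $\{T\ge k\}$ is a subset $A$ of the cube $\{-1,1\}^S$. Let $a$ be its measure. Adding a vertex cannot destroy the event, so
$$h_A=|\operatorname{Ess}(I)\cap S|\,1_{\{T=k\}} .$$
Since $I$ and $I'$ have the same conditional law,
$$\Pr[\tau(I)\ge k>\tau(I')\mid\Pi]\le\min\{a,1-a\}\le2a(1-a).$$
Apply (5) and average over $\Pi$. As $I$ and $I'$ are independent, we obtain
$$\Pr[T\ge k]\Pr[T<k]\le\sqrt2\;\mathbb E\Big[\sqrt{|\operatorname{Ess}(I)\cap S|}\;1_{\{T=k\}}\Big].$$
Given $I$, a vertex $v\in I$ belongs to $S$ with probability $q_v$. By Jensen's inequality and lemma 1(i), the right-hand side is at most $\sqrt2\,\sqrt{2kq_{\max}}\,\Pr[T=k]$. This is the lower bound.

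*Upper bound.* Condition on $W$ only; until the last sentence of the proof, all probabilities are conditional. The vertices of $W$ now belong to $I$ independently, with probabilities
$$\gamma_v=\frac{p_v}{1-q_v^2}=\frac1{1+q_v}\ge\frac12 .$$
Fix a maximum matching of $G[W]$. Let $m$ be its size and $U$ its set of $2m$ endpoints. Since $T\le\tau(W)\le2m$, we may suppose that $m\ge k/2$; otherwise $\Pr[T=k]=0$.

Let $Y$ be the number of edges of this matching that lie in $G[I]$. It is a sum of $m$ independent indicators, each of mean at least $1/4$. Hoeffding's inequality gives $\Pr[Y\le m/8]\le e^{-m/32}$. Moreover, $\operatorname{Ess}(I)$ covers $G[I]$, so $|\operatorname{Ess}(I)\cap U|\ge Y$. Therefore
$$\Pr[T=k]\le e^{-m/32}+\frac8m\,\mathbb E\big[|\operatorname{Ess}(I)\cap U|\,1_{\{T=k\}}\big].\tag{6}$$

Set $F=1_{\{T\ge k\}}$. By the initial observation,
$$\operatorname{Cov}(F,1_{\{v\in I\}})=(1-\gamma_v)\Pr[T=k,\ v\in\operatorname{Ess}(I)].$$
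The expectation in (6) is thus $\operatorname{Cov}(F,H)$, where $H=\sum_{v\in U}1_{\{v\in I\}}/(1-\gamma_v)$. We have $\operatorname{Var}F\le1/4$ and
$$\operatorname{Var}H=\sum_{v\in U}\frac{\gamma_v}{1-\gamma_v}=\sum_{v\in U}\frac1{q_v}\le\frac{2m}{q_{\min}} .$$
The Cauchy–Schwarz inequality and $m\ge k/2$ now give
$$\Pr[T=k]\le e^{-m/32}+\frac{4\sqrt2}{\sqrt{q_{\min}\,m}}\le e^{-k/64}+\frac8{\sqrt{q_{\min}\,k}} .$$
Since $\sqrt k\,e^{-k/64}\le\sqrt{32/e}<4$, this is at most $12/\sqrt{q_{\min}k}$. Averaging over $W$ completes the proof. ■

**Corollary 1.** *Suppose that $G$ has an edge and that all the vertex-probabilities equal $p\in(0,1)$. Then, for every integer $k$,*
$$\Pr[T=k]\le\frac{17}{\sqrt{q\mu}} .$$
*If moreover $1/4\le\Pr[T\ge k]\le3/4$, then $\Pr[T=k]\ge1/(22\sqrt{q\mu})$.*

**Proof.** If $k\ge\mu/2$, the first claim follows from theorem 3, since $12\sqrt2<17$. If $k<\mu/2$, Chebyshev's inequality and (1) give
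$$\Pr[T=k]\le\min\{1,8q/\mu\}\le\sqrt{8q/\mu}\le 17/\sqrt{q\mu}.$$
For the second claim, $k\ge1$, and $k\le4\mu$ by Markov's inequality. Also $\Pr[T\ge k]\Pr[T<k]\ge3/16$. Theorem 3 gives $\Pr[T=k]\ge3/(64\sqrt{q\mu})$. ■

Corollary 1 cannot be strengthened to a normal limit law valid for all graphs. For $K_{n,n}$, the variable $T$ is the minimum of two independent binomials, and its limit law is that of the minimum of two independent normal variables.

## 5 The probability of an empty cover

A binomial variable of mean $\mu$ vanishes with probability at most $e^{-\mu}$. Reoptimization satisfies the following analogue.

**Theorem 4.** *For every graph and all vertex-probabilities, $\Pr[T=0]\le e^{-3\mu/4}$. If the graph is bipartite, then $\Pr[T=0]\le e^{-\mu}$.*

**Proof.** By continuity, we may suppose that every $p_v<1$. Set $\kappa=1$ in the bipartite case and $\kappa=4/3$ otherwise. Write $P=\Pr[T=0]$ and regard
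$$\Psi=-\kappa\ln P-\mu$$
as a function of the vertex-probabilities. We must show that $\Psi\ge0$.

Suppose the contrary. Replace the given probabilities by a point minimizing $\Psi$ on the box $\prod_v[0,p_v]$, and delete the vertices whose probability is now zero. Since $\Psi<0$, an edge remains. Let $v$ be one of its endpoints and write $\Gamma=\Gamma(v)$. Minimality gives two facts:

(a) $\partial\Psi/\partial p_v\le0$;

(b) $\Psi$ does not decrease when all the probabilities on $\Gamma$ are set to zero.

Set $J=I\setminus\{v\}$ and $J_0=J\setminus\Gamma$. Consider the nonnegative integer
$$D=|J\cap\Gamma|+\tau(J_0)-\tau(J).$$
A cover of $G[J\cup\{v\}]$ contains $v$ or all of $J\cap\Gamma$. Thus
$$\tau(J\cup\{v\})=\min\{1+\tau(J),\ |J\cap\Gamma|+\tau(J_0)\},$$
that is, $d_v(J)=\min\{1,D\}$. Set
$$x=\Pr[D\ge1],\qquad s=\sum_{u\in\Gamma}p_u,\qquad L=-\sum_{u\in\Gamma}\ln q_u\ \ge s .$$
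We have $D=1$ when $J$ consists of one neighbor of $v$, and $D=0$ when $J\cap\Gamma=\emptyset$. Hence $0<x\le1-e^{-L}$. Also $\mu=\mathbb E\,\tau(J)+p_vx$, so that
$$\frac{\partial\mu}{\partial p_v}=x,\qquad\mu-\mathbb E\,\tau(J_0)=p_vx+s-\mathbb E D .$$

Next, let $P_1=\Pr[\tau(J)=0]$ and $P_0=\Pr[\tau(J_0)=0]$. Then $P=q_vP_1+p_ve^{-L}P_0$. Setting $\beta=-\partial\ln P/\partial p_v$, we find
$$\beta=\frac{P_1-e^{-L}P_0}{P},\qquad\frac{P_0}{P}=e^{L}(1-q_v\beta).$$
Fact (a) says that $\beta\le x/\kappa$. Fact (b) says that $\kappa\ln(P_0/P)\le\mu-\mathbb E\,\tau(J_0)$. Together they give
$$\kappa L+\kappa\ln\Big(1-\frac{q_vx}{\kappa}\Big)\le p_vx+s-\mathbb E D .\tag{7}$$

*General case.* Set $\xi=q_vx\in(0,1)$. Insert in (7) the inequalities $\mathbb E D\ge x$ and $s\le L$, and then $L\ge-\ln(1-\xi)$. We obtain $g(\xi)\le0$, where
$$g(\xi)=\xi-\frac13\ln(1-\xi)+\frac43\ln\Big(1-\frac{3\xi}4\Big).$$
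But $g(0)=0$ and
$$g'(\xi)=\frac{(3\xi-2)^2}{3(1-\xi)(4-3\xi)} .$$
So $g$ is positive on $(0,1)$, a contradiction.

*Bipartite case.* We prove in the appendix that
$$s-\mathbb E D\le L+\ln(1-x).\tag{8}$$
With $\kappa=1$, expressions (7) and (8) give $\ln\frac{1-q_vx}{1-x}\le p_vx$. On the other hand, the inequality $\ln y\ge1-1/y$ gives
$$\ln\frac{1-q_vx}{1-x}\ge\frac{p_vx}{1-q_vx}>p_vx ,$$
again a contradiction. ■

The bipartite constant is optimal, since a single edge has $\Pr[T=0]=1-\mu$ with $\mu$ arbitrarily small. For general graphs, $3/4$ cannot be replaced by $0.79$. Indeed, for the clique of order $n$ with $p=3/n$, we have $\Pr[T=0]\to4e^{-3}$ and $\mu\to2+e^{-3}$, while $(3-\ln4)/(2+e^{-3})<0.788$.

## 6 Conclusions

With identical vertex-probabilities, the two numbers $p$ and $\mu$ determine, up to absolute constants, the variance and the central point probabilities of the reoptimized cover. The structure of the graph can reduce the variance below the binomial value $q\mu$ by a factor approaching two, but never by more.

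Two constants remain undetermined. The first is the supremum of $\operatorname{Var}T/(q\mu)$ for a fixed $p$, which lies between $1+p$ and $2$. The second is the best exponent in theorem 4 for general graphs, which lies between $0.75$ and $0.788$. Theorem 4 also suggests that $\operatorname{Var}T\le\mu$ for every bipartite graph. We have not proved this.

## References

[1] X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration inequalities*. Oxford University Press, 2013.

[3] J. van den Brand, I. L. Gørtz, C. Pabbaraju, D. Panigrahi, C. Stein, M. Stouras, O. Svensson, and A. Vakilian. An optimal algorithm for stochastic vertex cover. arXiv:2603.27795, 2026.

[4] S. Chatterjee. *Superconcentration and related topics*. Springer, 2014.

[5] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 47:2140–2171, 2019.

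[6] M. Derakhshan, N. Durvasula, and N. Haghtalab. Stochastic minimum vertex cover in general graphs: a 3/2-approximation. arXiv:2302.02567, 2023.

[7] P. Erdős, C. Ko, and R. Rado. Intersection theorems for systems of finite sets. *Quart. J. Math.*, 12:313–320, 1961.

[8] A. Hajnal. A theorem on $k$-saturated graphs. *Canad. J. Math.*, 17:720–724, 1965.

[9] A. J. W. Hilton and E. C. Milner. Some intersection theorems for systems of finite sets. *Quart. J. Math.*, 18:369–384, 1967.

[10] S. Janson. Poisson approximation for large deviations. *Random Structures Algorithms*, 1:221–229, 1990.

[11] J. Kahn and J. Park. An isoperimetric inequality for the Hamming cube and some consequences. arXiv:1909.04274, 2019.

[12] M. Kwan and L. Sauermann. Resolution of the quadratic Littlewood–Offord problem. arXiv:2312.13826, 2023.

[13] E. Lehrer. An axiomatization of the Banzhaf value. *Internat. J. Game Theory*, 17:89–99, 1988.

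[14] C. Murat and V. Th. Paschos. The probabilistic minimum vertex covering problem. Cahier du LAMSADE 170, Université Paris-Dauphine, 2000.

[15] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Math. Programming*, 8:232–248, 1975.

[16] C. Pelekis, J. Ramon, and Y. Wang. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.

[17] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 3:295–314, 1993.

[18] J. Wehr and M. Aizenman. Fluctuations of extensive functions of quenched random couplings. *J. Statist. Phys.*, 60:287–306, 1990.

## A Proof of expression (8)

Consider first a matroid with rank function $R$ on a finite set. Let $X$ contain each element $u$ independently with probability $p_u<1$, and set
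$$Z=\sum_{A:\,R(A)=|A|}\ \prod_{u\in A}\frac{p_u}{q_u} .$$
We claim that
$$Z\ge\exp(\mathbb E\,R(X)).\tag{A.1}$$

We use induction on the size of the ground set. The empty case is trivial, and a loop can be deleted without changing either side. So let $u$ be an element that is not a loop. Let $Z_1$ and $r_1$ be the sum and the expected rank after deleting $u$, and let $Z_2$ and $r_2$ be those after contracting $u$. Then
$$Z=\frac{q_uZ_1+p_uZ_2}{q_u},\qquad\mathbb E\,R(X)=q_ur_1+p_u(1+r_2).$$
The weighted arithmetic–geometric mean inequality, the bound $1/q_u\ge e^{p_u}$ and the induction hypothesis give
$$Z\ge e^{p_u}Z_1^{q_u}Z_2^{p_u}\ge\exp(p_u+q_ur_1+p_ur_2).$$
This proves (A.1).

Return to the bipartite case of theorem 4, and condition on $J_0$. Let $V_1$ and $V_2$ be the color classes, with $\Gamma\subseteq V_1$. By König's theorem, $\tau(A\cup(J_0\cap V_2))$ is the size of a maximum matching of $A\subseteq V_1$ into $J_0\cap V_2$. As a function of $A$, this is the rank function of a transversal matroid. Contracting $J_0\cap V_1$ and restricting to $\Gamma$ shows that
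$$R(A)=\tau(J_0\cup A)-\tau(J_0),\qquad A\subseteq\Gamma,$$
is a matroid rank function.

The set $X=J\cap\Gamma$ is independent of $J_0$, and $D=|X|-R(X)$. By (A.1),
$$\Pr[D=0\mid J_0]=e^{-L}Z\ge\exp\big(-L+s-\mathbb E[D\mid J_0]\big).$$
Averaging over $J_0$ and applying Jensen's inequality, we get $1-x\ge\exp(-L+s-\mathbb E D)$, which is expression (8). ■
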